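# A Short Proof of Geometric Convergence for Sparse Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the greedy algorithm of Jin, Yang and Mahdavi for learning a combination of at most $d$ kernels. Their main theorem states that, when $d$ is large relative to a constant $\gamma$ measuring dependence among the kernels, the excess empirical loss is at most six times that of the best $d$-kernel classifier. We prove it by expanding two squares. The printed statement has $\gamma$ where the original argument gives $\gamma^2$, and we show that it is false in that form and with any exponent below two. We obtain the corrected statement with the constant $6/5$ in place of $16$. We also derive the accompanying generalization bound without Rademacher complexity.

**Keywords:** multiple kernel learning, greedy coordinate descent, geometric convergence, generalization bound

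## 1. Introduction

Multiple kernel learning (MKL) builds a predictor from a pool of kernels, so that the choice of kernel is left to the data (Lanckriet et al., 2004). Each kernel in the predictor must be evaluated at test time. This motivates sparse MKL, in which only $d$ of the $m$ available kernels may be used. Greedy methods meet such a budget by selecting one kernel per iteration (Sindhwani and Lozano, 2011).

Jin, Yang and Mahdavi (2013), henceforth JYM, select the kernel whose gradient has the largest empirical $\ell_2$ norm, and their main result is a geometric rate for this rule. Their proof linearizes the loss, which leaves the distance from the iterate to the best sparse classifier to be estimated. They estimate it by a triangle inequality through the unconstrained minimizer and by quadratic growth of the loss. This produces a nonlinear recursion and then an optimization over an auxiliary parameter. We know of no other proof of their theorem.

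We keep the quadratic term that linearization discards. It absorbs the unknown distance and yields a linear recursion at once. The device itself is classical: it is how strong convexity implies the Polyak–Łojasiewicz inequality. Nutini et al. (2015) and Karimi et al. (2016) use it for greedy coordinate descent, and Locatello et al. (2018) treat matching pursuit in the same spirit, under global curvature assumptions. Shalev-Shwartz et al. (2010) obtain a geometric rate against a sparse competitor for an algorithm that refits all selected coordinates. Our proof applies these ideas directly to the residual vector and invokes none of those results.

**Outline of contributions.**

- We prove the convergence theorem of JYM from two displayed inequalities, (4) and (5), with a better constant.
- We show by an example that the printed statement needs two corrections. The theorem we prove is the corrected one.
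- We prove their generalization bound from the bounded differences inequality, with fewer assumptions and with $8$ in place of $196$.

Section 2 gives the setting and the corrections. Section 3 rewrites the algorithm, Section 4 proves the two theorems, and Section 5 concludes.

## 2. Problem Setting: Sparse MKL

The training set is $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$, with $x_i\in\mathcal X$ and $y_i\in\{-1,+1\}$. For $j\in[m]$, the kernel $\kappa_j$ satisfies $\kappa_j(x,x)\le1$ and has reproducing kernel Hilbert space $\mathcal H_j$. A classifier is a sum $g=\sum_jg_j$ with specified components $g_j\in\mathcal H_j$. It uses kernel $j$ if $g_j\ne0$. Write

$$
\|g\|=\sum_{j=1}^m\|g_j\|_{\mathcal H_j},\qquad
\|g\|_{\ell_2(\mathcal D)}^2=\frac1N\sum_{i=1}^Ng(x_i)^2,\qquad
\mathcal E_N(g)=\frac1{2N}\sum_{i=1}^N\big(g(x_i)-y_i\big)^2 .
$$

Fix $d\ge1$. Let $f^*$ minimize $\mathcal E_N$ over all classifiers, let $\hat f$ minimize it over those using at most $d$ kernels, and put $\varepsilon^*=\mathcal E_N(\hat f)-\mathcal E_N(f^*)$.

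Let $\widehat K_j=\frac1N[\kappa_j(x_a,x_b)]_{a,b}$, and let $V_j$ be its column space. This matrix is positive semidefinite with trace at most one, so its eigenvalues lie in $[0,1]$. We assume that some $\widehat K_j$ is nonzero, since otherwise $\mathcal E_N$ is constant. For $J\subseteq[m]$, let $\gamma(J)$ be the least nonnegative constant such that

$$
\sum_{j\in J}\|a_j\|_2\le\gamma(J)\,\Big\|\sum_{j\in J}\widehat K_ja_j\Big\|_2\qquad\text{for all }a_j\in V_j, \tag{1}
$$

with $\gamma(J)=\infty$ if there is none. Set

$$
\gamma=\max_{|J|\le2d}\gamma(J)\ \ge 1 .
$$

JYM denote this constant by $\gamma(2d,\mathcal K)$. The theorem in their Section 4.1 asserts, for the output $f$ of their algorithm, that

$$
d\ge16\,\gamma\ln\frac1{12\varepsilon^*}\quad\Longrightarrow\quad\mathcal E_N(f)-\mathcal E_N(f^*)\le6\varepsilon^* . \tag{2}
$$

Two corrections bring this statement into line with their proof.

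1. Their definition of $\gamma$ has an infimum over $J$. Their proof applies (1) to an arbitrary set of at most $2d$ kernels, which requires the maximum used above.
2. Their Appendix B squares (1) without squaring the constant. With the square restored, the condition in (2) is $d\ge16\gamma^2\ln\frac1{12\varepsilon^*}$.

Proposition 3 shows that the theorem is false if either correction is omitted.

## 3. Warmup: The Algorithm as an Iteration on Residuals

The gradient of $\mathcal E_N$ in the $j$-th component is

$$
\nabla_j\mathcal E_N(g)=\frac1N\sum_{i=1}^N\big(g(x_i)-y_i\big)\kappa_j(x_i,\cdot).
$$

> **Algorithm** (JYM, Algorithm 2). Start from $f^0=0$. For $k=1,\dots,d$:
>
> 1. Choose $j_k$ to maximize $\|\nabla_j\mathcal E_N(f^{k-1})\|_{\ell_2(\mathcal D)}$.
> 2. Project $(f^{k-1}(x_i)-y_i)_{i=1}^N$ orthogonally onto $V_{j_k}$, and call the result $c$.
> 3. Set $f^k=f^{k-1}-h_k$, where $h_k=\frac1N\sum_ic_i\kappa_{j_k}(x_i,\cdot)$.
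>
> Return $f=f^d$.

If $b\perp V_j$, then $\sum_ib_i\kappa_j(x_i,\cdot)=0$, because its squared norm is $Nb^\top\widehat K_jb=0$. Hence the projection has no effect, and $h_k=\nabla_{j_k}\mathcal E_N(f^{k-1})$. Taking the inner product of the same identity with any $g_j\in\mathcal H_j$ shows that $(g_j(x_i))_{i=1}^N\in V_j$.

Define the residual $r(g)=N^{-1/2}(g(x_i)-y_i)_{i=1}^N$ and let $r_k=r(f^k)$. Then $\mathcal E_N(g)=\frac12\|r(g)\|_2^2$ and $\|r_0\|_2=1$. The sample values of $\nabla_j\mathcal E_N(g)$ form the vector $\sqrt N\,\widehat K_jr(g)$, so the algorithm reads

$$
r_k=(I-\widehat K_{j_k})\,r_{k-1},\qquad
G_k:=\|\widehat K_{j_k}r_{k-1}\|_2=\max_{j}\|\widehat K_jr_{k-1}\|_2 . \tag{3}
$$

Every eigenvalue $t$ of $\widehat K_{j_k}$ satisfies $1-(1-t)^2\ge t\ge t^2$. This gives the usual descent inequality, which JYM also use:

$$
\|r_{k-1}\|_2^2-\|r_k\|_2^2\ \ge\ r_{k-1}^\top\widehat K_{j_k}r_{k-1}\ \ge\ G_k^2 . \tag{4}
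$$

## 4. A Direct Proof of Geometric Convergence

By (4), step $k$ lowers the squared residual by at least $G_k^2$. We show that replacing $f^{k-1}$ by $\hat f$ would lower it by at most $\gamma^2G_k^2$.

### 4.1 Convergence Analysis

Let $e_k=\mathcal E_N(f^k)-\mathcal E_N(f^*)$. By (4), $\frac12\ge e_0\ge e_1\ge\dots\ge e_d\ge0$.

**Lemma 1.** *For $1\le k\le d$, we have $e_{k-1}-e_k\ge\gamma^{-2}(e_{k-1}-\varepsilon^*)$.*

*Proof.* We may assume $\gamma<\infty$. Let $r=r_{k-1}$ and $v=r-r(\hat f)$. Together, $f^{k-1}$ and $\hat f$ use a set $J$ of at most $2d$ kernels, and $v\in\sum_{j\in J}V_j$. Since $\widehat K_j$ maps $V_j$ onto itself, we can write $v=\sum_{j\in J}\widehat K_ja_j$ with $a_j\in V_j$. By Cauchy–Schwarz, (3) and (1),

$$
\|r\|_2^2-\|r-v\|_2^2
=2\sum_{j\in J}\langle\widehat K_jr,a_j\rangle-\|v\|_2^2
\ \le\ 2\gamma G_k\|v\|_2-\|v\|_2^2
\ \le\ \gamma^2G_k^2 . \tag{5}
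$$

The left side equals $2(e_{k-1}-\varepsilon^*)$, and $G_k^2\le2(e_{k-1}-e_k)$ by (4). ∎

**Theorem 2.** *For every $\mu\ge1$, the output $f$ satisfies*

$$
\mathcal E_N(f)-\mathcal E_N(f^*)\le\max\Big\{\mu\varepsilon^*,\ \tfrac12(1-\tau)^d\Big\},\qquad\tau=\frac{\mu-1}{\mu\gamma^2}.
$$

*In particular, $\mathcal E_N(f)-\mathcal E_N(f^*)\le6\varepsilon^*$ whenever*

$$
d\ge\frac65\,\gamma^2\ln\frac1{12\varepsilon^*}. \tag{6}
$$

*Proof.* If $e_d>\mu\varepsilon^*$, then $\varepsilon^*\le e_{k-1}/\mu$ for all $k\le d$. Lemma 1 then gives $e_k\le(1-\tau)e_{k-1}$, so $e_d\le\frac12(1-\tau)^d$. For $\mu=6$, condition (6) gives $\frac12(1-\tau)^d\le\frac12\exp\big(-\frac{5d}{6\gamma^2}\big)\le6\varepsilon^*$. ∎

This completes the proof of the main theorem. The first assertion also contains the corrected convergence lemma of JYM, whose rate $\frac{(\mu-1)^2}{8\mu(\mu+1)\gamma^2}$ is at most $\tau/8$.

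The next proposition, proved in Appendix A, shows that the corrections are forced, even for orthogonal kernels with $d\ll m$.

**Proposition 3.** *Let $p,q\ge1$ be integers, and put $n=4^p$ and $d=n-1$. There is an instance with $N=m=2^qn$ and mutually orthogonal spaces $V_j$ for which*

$$
\gamma(J)=2\sqrt{|J|}\ \text{ for all }J,\qquad\varepsilon^*=\frac1{2n},\qquad\mathcal E_N(f)-\mathcal E_N(f^*)>\frac18 .
$$

In this instance the conclusion of (2) fails for all $p\ge3$, and $\gamma=\sqrt{8d}$. For $p=9$ the hypothesis of (2) holds, since

$$
16\gamma\ln(n/6)<16\cdot1449\cdot11<262143=d .
$$

More generally, for any fixed $C$ and $\alpha<2$, the condition $d\ge C\gamma^\alpha\ln\frac1{12\varepsilon^*}$ holds for large $p$. The exponent in (6) is therefore optimal. If $\gamma$ were defined by an infimum, it would be at most $2$ here, and the statement would fail even with the square.

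**Remark.** The corrected condition is restrictive. Suppose that $2d$ of the kernel matrices are nonzero. Applying (1) to unit vectors with independent random signs, squaring and averaging gives $\gamma^2\ge2d$. Then (6) can hold only if $\varepsilon^*\ge e^{-5/12}/12$.

Our proof gives more, because (5) needs only one good representation of $v$. Let $\rho$ be the least constant such that every $v\in\sum_{j\in J}V_j$ with $|J|\le2d$ has some representation $v=\sum_{j=1}^m\widehat K_ja_j$ with $\sum_j\|a_j\|_2\le\rho\|v\|_2$. This is an atomic norm condition in the sense of Locatello et al. (2018). We have $1\le\rho\le\gamma$, and Lemma 1 and Theorem 2 hold with $\rho$ in place of $\gamma$ by the same proofs.

The constant $\rho$ always has a finite bound independent of $d$. Choose $S\subseteq[m]$ with $\sum_{j\in S}V_j=\sum_{j=1}^mV_j$, and let $\lambda$ be the least positive eigenvalue of $M=\sum_{j\in S}\widehat K_j^2$. With $M^+$ the pseudoinverse, the vectors $a_j=\widehat K_jM^+v$, $j\in S$, represent $v$ and satisfy $\sum_{j\in S}\|a_j\|_2^2=v^\top M^+v\le\|v\|_2^2/\lambda$. Hence $\rho^2\le|S|/\lambda$.

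### 4.2 Generalization Bound

JYM bound the generalization error using Talagrand's inequality, symmetrization, contraction, a Rademacher bound for unions of classes, and peeling. For the square loss these tools can be avoided. The loss is a quadratic form, so it is enough to control second moments. This idea is used by Greenshtein and Ritov (2004) for linear predictors and by Ravikumar et al. (2009) for additive models.

Suppose that the examples are i.i.d., and let $\mathcal E(g)=\frac12\mathrm E\,(g(x)-y)^2$. We make the usual measurability assumptions on the feature maps.

**Theorem 4.** *Let $A>1$, $m\ge2$ and $\eta=\sqrt{A\ln(m+1)/N}$. With probability at least $1-(m+1)^{1-A}$, for all $R\ge0$ and all classifiers $g$ with $\|g\|\le R$,*

$$
\mathcal E(f)-\mathcal E(g)\le\mathcal E_N(f)-\mathcal E_N(f^*)+8(R+\sqrt d)^2\eta .
$$

*On the same event, if (6) holds, then $\mathcal E(f)-\mathcal E(g)\le6\varepsilon^*+8(R+\sqrt d)^2\eta$.*

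**Remark.** Taking $g$ to minimize $\mathcal E$ over $\{\|g\|\le R\}$ gives the theorem in Section 4.2 of JYM, with the condition on $d$ corrected as before. Their restrictions on $N$ and their exceptional case of small $\|f-g\|$ are not needed.

The proof uses the following lemma, proved in Appendix B.

**Lemma 5.** *Under the assumptions of Theorem 4, with probability at least $1-(m+1)^{1-A}$, every classifier $g$ satisfies $|\mathcal E(g)-\mathcal E_N(g)|\le\frac32(1+\|g\|)^2\eta$.*

*Proof of Theorem 4.* We bound $\|f\|$ as JYM do. The middle term of (4) equals $\|h_k\|_{\mathcal H_{j_k}}^2$. Summing over $k$ gives $\sum_k\|h_k\|_{\mathcal H_{j_k}}^2\le1$, so $\|f\|\le\sqrt d$ by Cauchy–Schwarz. Now apply Lemma 5 to $f$ and to $g$, and use $\mathcal E_N(g)\ge\mathcal E_N(f^*)$:

$$
\mathcal E(f)-\mathcal E(g)\le\mathcal E_N(f)-\mathcal E_N(f^*)+\tfrac32\big[(1+\sqrt d)^2+(1+R)^2\big]\eta .
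$$

The bracket is at most $5(R+\sqrt d)^2$, which proves the first assertion. The second follows from Theorem 2. ∎

## 5. Conclusion

Each step of the JYM algorithm closes at least a $\gamma^{-2}$ fraction of the gap to the best $d$-kernel classifier. This follows from two expansions of a squared residual, and it gives their convergence theorem with the optimal power of $\gamma$. Since $\gamma^2$ grows at least linearly in $d$ for large pools, a natural next step is to identify families of kernels for which the weaker constant $\rho$ is small.

## References

F. Bach. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.

E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10(6):971–988, 2004.

R. Jin, T. Yang, and M. Mahdavi. Sparse multiple kernel learning with geometric convergence rate. arXiv:1302.0315, 2013.

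H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 5:27–72, 2004.

F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. U. Stich, and M. Jaggi. On matching pursuit and coordinate descent. In *ICML*, 2018.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*, 2015.

P. Ravikumar, J. Lafferty, H. Liu, and L. Wasserman. Sparse additive models. *Journal of the Royal Statistical Society B*, 71(5):1009–1030, 2009.

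S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

V. Sindhwani and A. C. Lozano. Non-parametric group orthogonal matching pursuit for sparse learning with multiple kernels. In *NIPS*, 2011.

## Appendix A. [Proof of Proposition 3]

Consider the $N\times N$ matrix

$$
H=\big(\mathbf 1_4\mathbf 1_4^\top-2I_4\big)^{\otimes p}\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes q}.
$$

Its entries are $\pm1$ and its columns are orthogonal. Exactly $n$ columns have sum $2^{p+q}=N/\sqrt n$, and the others have sum zero. Let $u_1,\dots,u_N$ be the columns divided by $\sqrt N$. They form an orthonormal basis.

Take $\mathcal X=[N]$, $x_i=i$, $y_i=-1$ and $\kappa_j(a,b)=\frac12H_{aj}H_{bj}$. Then $\widehat K_j=\frac12u_ju_j^\top$. With $a_j=t_ju_j$, inequality (1) reads $\|t\|_1\le\frac12\gamma(J)\|t\|_2$ for $t\in\mathbb R^J$. Hence $\gamma(J)=2\sqrt{|J|}$.

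In the basis $(u_j)$, the residual $r_0=N^{-1/2}\mathbf 1$ has $n$ coordinates equal to $n^{-1/2}$, and the rest are zero. Kernel $j$ can change the $j$-th coordinate arbitrarily and affects no other. Thus $\mathcal E_N(f^*)=0$. The best choice of $d=n-1$ kernels removes all but one of the nonzero coordinates, so $\varepsilon^*=1/(2n)$.

By (3), each step of the algorithm halves a coordinate of largest absolute value. However ties are broken, the $n-1$ steps therefore halve $n-1$ distinct coordinates, and

$$
\mathcal E_N(f)=\frac12\Big(\frac{n-1}{4n}+\frac1n\Big)>\frac18 .\qquad∎
$$

## Appendix B. [Proof of Lemma 5]

We use the bounded differences inequality (McDiarmid, 1989). If a function $F$ of $N$ independent variables changes by at most $c$ when any one variable is changed, then $\Pr(F\ge\mathrm EF+u)\le\exp\big(-2u^2/(Nc^2)\big)$ for $u>0$. Concentration of covariance operators of the kind below is standard; see, for example, Bach (2009, Appendix B.3).

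Treat the label as one more feature. For $z=(x,y)$, let $\phi_0(z)=y\in\mathcal H_0:=\mathbb R$, and let $\phi_j(z)=\kappa_j(x,\cdot)$ for $j\in[m]$. All these features have norm at most one. With $g_0=-1$ we have $g(x)-y=\sum_{j=0}^m\langle g_j,\phi_j(z)\rangle$. For $0\le j,l\le m$, define the following element of the Hilbert space $\mathcal H_j\otimes\mathcal H_l$:

$$
D_{jl}=\frac1N\sum_{i=1}^N\phi_j(z_i)\otimes\phi_l(z_i)-\mathrm E\big[\phi_j(z)\otimes\phi_l(z)\big].
$$

Expanding the square loss gives, for every $g$,

$$
|\mathcal E_N(g)-\mathcal E(g)|=\frac12\Big|\sum_{j,l=0}^m\langle g_j\otimes g_l,D_{jl}\rangle\Big|\le\frac12(1+\|g\|)^2\max_{j,l}\|D_{jl}\| . \tag{7}
$$

Each $D_{jl}$ is a centered average of $N$ independent vectors of norm at most one. Hence $\mathrm E\|D_{jl}\|^2\le1/N$, and so $\mathrm E\|D_{jl}\|\le N^{-1/2}\le\eta$. Changing one example changes $\|D_{jl}\|$ by at most $2/N$. Taking $u=2\eta$ gives

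$$
\Pr\big(\|D_{jl}\|\ge3\eta\big)\le e^{-2N\eta^2}=(m+1)^{-2A}.
$$

By a union bound over the $(m+1)^2$ pairs, the maximum in (7) is at most $3\eta$ except with probability at most $(m+1)^{2-2A}\le(m+1)^{1-A}$. ∎
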